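# Limits of bounding bias via margin, for any algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ labelled points in the unit ball which a hyperplane can separate. A unit vector $w$ can miss the max-margin classifier $w^{opt}$ in two senses: through its margin deficit $\gamma^{opt}-\gamma(w)$, and through its bias $\|w-w^{opt}\|$. Dohmatob (2020) bounded the bias by the square root of the deficit, and proposed this as a way to analyze arbitrary algorithms. We prove two lower bounds on the cost of small bias, which mark the limits of this approach.

First, no algorithm beats the square root in the worst case. An algorithm with bias $\delta\le1$ on all datasets of margin at least $g$ can be turned, by polylogarithmically many black-box calls, into one with deficit $O(g^2\delta^2/\gamma^{opt})$. Any fixed positive correlation with $w^{opt}$ can be boosted in the same way.

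Second, the approach breaks down for the spectral norm, whose margin is the one maximized by Muon. There, an exponentially small deficit is attainable in polynomial time, but attaining bias $1/2$ is polynomial-time equivalent to exact semidefinite feasibility. This holds even when the margin is a constant and the max-margin classifier is unique.

## 1 Introduction

We write $\|\cdot\|$ for the euclidean norm of a vector and for the spectral norm of a matrix. A binary dataset consists of examples $(x_i,y_i)\in\mathbb R^m\times\{\pm1\}$, $i\in[n]$, with $\|x_i\|\le1$. Only the products $a_i:=y_ix_i$ matter, so we identify the dataset with them. Put

$$\gamma(v):=\min_{i\in[n]}\langle a_i,v\rangle\quad(v\in\mathbb R^m),\qquad \gamma^{opt}:=\max_{\|w\|=1}\gamma(w).$$

The dataset is separable if $\gamma^{opt}>0$, and the maximizer $w^{opt}$ is then unique. Dohmatob (2020) showed that every unit vector $w$ satisfies

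$$\gamma^{opt}-\gamma(w)\ \le\ \|w-w^{opt}\|\ \le\ 2\sqrt{\frac{\gamma^{opt}-\gamma(w)}{\gamma^{opt}}}.\tag{1}$$

A multiclass dataset has labels $y_i\in[k]$, and a classifier is a matrix $W\in\mathbb R^{k\times m}$. Its margin, and the optimal spectral margin, are

$$\Gamma(W):=\min_{i\in[n],\ c\ne y_i}(e_{y_i}-e_c)^\top Wx_i,\qquad \Gamma^{opt}:=\max_{\|W\|\le1}\Gamma(W).$$

Subtracting the mean row from every row of $W$ preserves the margin and the predictions, and does not increase $\|W\|$. We therefore take maximizers to be *centered*, meaning that their rows sum to zero. We write $W^{opt}$ for the centered maximizer when it is unique.

Inequality (1) raises two questions. A bias of $\delta$ certifies only a deficit of $\delta$, whereas a deficit of order $\delta^2$ is needed to certify a bias of $\delta$. Could an algorithm designed for the bias be much faster than every algorithm analyzed through its margin? And for other norms, does an efficient algorithm for the margin still give one for the bias?

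### 1.1 Summary of main contributions

- **A converse to (1) for algorithms.** Theorem 1 turns any algorithm with worst-case bias $\delta$ into one with deficit $O(\delta^2)$, at polylogarithmic overhead. The best worst-case exponent for the bias is therefore exactly half of the best exponent for the margin. The proof is a reduction, so it also applies to running time, where neither exponent is known. It further shows that a quasi-linear time algorithm, of the kind hoped for by Dohmatob (2020), would solve general strictly feasible homogeneous linear systems in quasi-linear time. This is so even if the algorithm only achieves a fixed positive correlation with $w^{opt}$.

- **Hardness of the bias for the spectral norm.** Theorem 2 shows that approximating $W^{opt}$ to within $1/2$ is polynomial-time equivalent to deciding exactly whether a semidefinite system is feasible. So is finding the label which $W^{opt}$ gives to a test point that it classifies with full margin. Unless semidefinite feasibility is in P, no polynomial-time algorithm always comes close to this implicit bias, however quickly its margin converges.

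### 1.2 Related works

Soudry et al. (2018) proved that gradient descent converges in direction to $w^{opt}$. Ji and Telgarsky (2021) obtained the rate $O(1/t)$ for both margin and bias, and Wang et al. (2024) obtained exponential rates. These bias bounds have constants which depend on the dataset beyond its margin and size. Uniform rates for the margin were improved by Ji et al. (2021). The number of matrix–vector products needed for the associated matrix games was determined, up to logarithms, by Kornowski and Shamir (2024), Karmarkar et al. (2026), and Wu and Fang (2026). For passing from bias to margin, the best general tool we know of is the left side of (1).

The closest relatives of Theorem 1 are the localization schemes of Feldman et al. (2020) and Davis et al. (2021). They convert distance guarantees for proximal subproblems into guarantees on function values. Our subroutine solves only plain max-margin problems and returns only a direction, which may be almost orthogonal to the right one. The proof borrows three ideas:

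- the passage from projection onto a polyhedron to a least-norm problem with one more coordinate (Lawson and Hanson, 1974);
- geometrically decreasing steps (Goffin, 1977);
- iterative refinement from crude solutions of a residual problem (Adil et al., 2019).

Fan et al. (2025) proved that spectral descent and Muon maximize the multiclass spectral margin, at the rate $t^{-1/2}$ up to a logarithm. See Gronich and Vardi (2026) for homogeneous networks. Error bounds for semidefinite systems can have exponentially small exponents (Sturm, 2000), but this restricts only arguments which pass through such bounds. The distinction between almost solving a problem and being near its solution was developed for fixed points by Etessami and Yannakakis (2010). The repeated-squaring constraints we use are standard (Ramana, 1997; Porkolab and Khachiyan, 1997). We know of no earlier hardness result for approximating $W^{opt}$.

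## 2 Main results

### 2.1 Preliminaries on bias solvers and semidefinite systems

**Definition 1 (Bias solver).** Let $0<g\le1/2$ and $0<\delta<\sqrt2$. A *$(g,\delta)$-solver* is an algorithm which returns a unit vector $w$ on every binary dataset, such that $\|w-w^{opt}\|\le\delta$ whenever $\gamma^{opt}\ge g$.

The guarantee is equivalent to $\langle w,w^{opt}\rangle\ge1-\delta^2/2$. At $\delta=\sqrt2$ it would be empty, since $a_1/\|a_1\|$ satisfies it.

**Definition 2 (Semidefinite feasibility).** The input is a rational linear map $\mathcal A$ from symmetric matrices to vectors, and a rational vector $b$. The task is to decide whether $\mathcal A(Y)=b$ for some $Y\succeq0$.

Any rational system of linear equations and linear matrix inequalities can be put in this form. No polynomial-time algorithm is known for the problem in the Turing model. It is at least as hard as PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit (Tarasov and Vyalyi, 2008).

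We will use two known results.

**Proposition 1 (Radius bound; Basu and Roy, 2010).** There is a polynomial $\pi$ with the following property. Let $X\subseteq\mathbb R^N$ be a nonempty set defined by rational polynomial equations and non-strict inequalities of degree at most $5$, with description length $\ell\ge N$. Then $X$ has a point of norm less than $2^{2^{\pi(\ell)}}$. If $X$ is bounded, all its points satisfy this bound.

**Proposition 2 (Semidefinite duality; see Vandenberghe and Boyd, 1996).** Let $S(z)=S_0+\sum_jz_jS_j$ be symmetric and block diagonal, and positive definite for some $z$. A point $z$ minimizes $c^\top z$ subject to $S(z)\succeq0$ if and only if some symmetric $\Lambda$ with the same block structure satisfies

$$S(z)\succeq0,\qquad\Lambda\succeq0,\qquad\langle\Lambda,S_j\rangle=c_j\ \ (j\ge1),\qquad c^\top z+\langle\Lambda,S_0\rangle=0.\tag{2}$$

The equations in (2) are linear in $(z,\Lambda)$, and they imply $\langle\Lambda,S(z)\rangle=0$.

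### 2.2 Statement of main results

**Theorem 1 (Margin bounds from bias bounds).** Given a $(g,\delta)$-solver, put

$$\rho:=\min\{1/2,\ 1-\delta^2/2\},\qquad\mu:=5040\,g\delta/\rho^2.$$

There is a deterministic procedure which, on every binary dataset with $\gamma^{opt}\ge\mu$, returns a unit vector $w$ with

$$\gamma(w)>0\qquad\text{and}\qquad\gamma^{opt}-\gamma(w)\le\frac{\mu^2}{\gamma^{opt}}.$$

It makes $O(\rho^{-4}\log^2(2/(g\delta)))$ calls to the solver, each on $n+1$ points in dimension at most $m+2$.

The auxiliary datasets are cheap to use. If $A$ is the matrix with rows $a_i$, each of them has the form $A-\mathbf 1v^\top$, up to scaling, one extra row and at most two extra columns. Preparing one costs $O(1)$ products with $A$. Multiplying by it or by its transpose costs one product with $A$ or $A^\top$, plus $O(n+m)$ operations.

The solver's own output need not have deficit $O(\delta^2)$. On the dataset $(1/2,\pm1/2)$, a vector at a small angle $\delta$ from $w^{opt}$ has deficit about $\delta/2$.

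In the next statement, "cost $t$" may be read either as $t$ products with $A$ or $A^\top$, or as $t\cdot nm$ arithmetic operations. Algorithms are deterministic, and $\widetilde O$ hides powers of $\log(nmt)$.

**Corollary 1.**

1. Fix $g\in(0,1/2]$ and $\alpha>0$, and consider the datasets with $\gamma^{opt}\ge g$. Some algorithm has worst-case bias $\widetilde O(t^{-\alpha})$ at cost $t$ if and only if some algorithm has worst-case deficit $\widetilde O(t^{-2\alpha})$ at cost $t$.
2. Suppose there is a $(g,\delta)$-solver using $nm\operatorname{polylog}(nm/(g\delta))$ operations, either for $g=1/2$ and all $\delta$, or for one fixed $\delta<\sqrt2$ and all $g$. Then every feasible system $\langle a_i,w\rangle>0$, $i\in[n]$, can be solved in $nm\operatorname{polylog}(nm/\gamma^{opt})$ operations.

Our second result concerns the spectral norm. Inputs and outputs are rational, and time is measured in the Turing model.

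**Theorem 2 (The spectral bias is as hard as exact semidefinite feasibility).** Consider multiclass datasets with $\|x_i\|\le1$ and $\Gamma^{opt}\ge1/9$ whose centered maximizer $W^{opt}$ is unique. The following problems are equivalent under polynomial-time Turing reductions.

- (a) Semidefinite feasibility.
- (b) Given such a dataset, find $W$ with $\|W-W^{opt}\|\le1/2$.
- (c) Given such a dataset and a point $x$ in the unit ball which $W^{opt}$ assigns to some class with margin at least $\Gamma^{opt}$, find that class.

**Remark 1.** The ellipsoid method finds a $W$ with $\|W\|\le1$ and deficit $2^{-\ell}$ in time polynomial in $\ell$ and the input size (Grötschel et al., 1988). For the Frobenius norm, (1) then gives an exponentially small bias. For the entrywise maximum norm, a maximizer is found exactly by linear programming. Theorem 2 separates the spectral norm from both, unless semidefinite feasibility is in P.

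**Remark 2.** By compactness, on these datasets every sequence of centered unit-norm classifiers whose margin tends to $\Gamma^{opt}$ converges to $W^{opt}$. Spectral descent and Muon have centered iterates when started at zero. Thus, in the setting of Fan et al. (2025), $W^{opt}$ is their limiting direction.

## 3 Proof of main results

**Notations.** For a separable binary dataset, let $p:=\gamma^{opt}w^{opt}$, and define

$$G(v):=\gamma(v)-\tfrac12\|v\|^2,\qquad G^{opt}:=\tfrac12(\gamma^{opt})^2.$$

The following standard lemma is proved in the appendix.

**Lemma 1.** Suppose that a nonzero point $q$ in the convex hull of the $a_i$ satisfies $\langle a_i,q\rangle\ge\|q\|^2$ for all $i$. Then the dataset is separable and $q=p$. Conversely, for every separable dataset, $p$ is such a point.

In particular $\gamma(v)\le\langle p,v\rangle$ for all $v$, and so

$$G(p)=G^{opt},\qquad G(v)\le G^{opt}-\tfrac12\|v-p\|^2.\tag{3}$$

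### 3.1 Proof of Theorem 1

We will maximize $G$. Lemma 2 trades the accuracy of the solver for the ability to handle smaller margins. Lemma 3 uses it to move towards a polyhedron. Lemma 4 applies this to a polyhedron of ascent directions for $G$.

**Lemma 2.** One call to the solver, in at most one more dimension, produces a unit vector $u$ such that $\langle u,w^{opt}\rangle\ge\rho$ whenever $\gamma^{opt}\ge5g\delta$.

*Proof.* If $\delta\ge1/5$, then $5g\delta\ge g$ and we call the solver directly.

Otherwise we call it on the points $(g,a_i/2)$, which lie in the unit ball. By Lemma 1, their max-margin direction is that of $(g,p/2)$, and their margin is at least $g$. The last $m$ coordinates of this unit vector are $\kappa w^{opt}$, where

$$\kappa=\frac{\gamma^{opt}}{\sqrt{4g^2+(\gamma^{opt})^2}}\ge\frac{5\delta}{\sqrt{4+25\delta^2}}\ge2\delta.$$

The last $m$ coordinates of the output are thus within $\kappa/2$ of $\kappa w^{opt}$. They form a nonzero vector at an angle of at most $\pi/6$ from $w^{opt}$, and we normalize it. If the margin condition fails and this vector is zero, we return any unit vector. ∎

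**Lemma 3 (A step towards a polyhedron).** Let $\phi_1,\dots,\phi_n$ be affine functions on $\mathbb R^m$ whose gradients $d_i$ have norm at most $3$. Let $K:=\{z:\phi_i(z)\ge0\ \forall i\}$.

Given $z\in\mathbb R^m$, $r>0$ and $\sigma\in[210g\delta/\rho,\,1/4]$, one call to the solver produces a point $z'$ with $\|z'-z\|\le\rho r/2$. If

$$\operatorname{dist}(z,K)\le r\qquad\text{and}\qquad\min_i\phi_i(z^\circ)\ge\sigma\|z^\circ-z\|\ \text{ for some }z^\circ,\tag{4}$$

then $\operatorname{dist}(z',K)\le(1-\rho^2/4)r$.

*Proof.* Let $D:=\rho r/4$ and $\beta:=2\sigma/\rho$, so that $\beta D=\sigma r/2$. Let $\psi_i$ be $\phi_i(z)$ clipped to the interval $[-3r,3r]$, and define

$$b_0:=(\beta,0),\qquad b_i:=(\beta+\psi_i/D,\ d_i)\quad(i\in[n]).$$

These points have norm at most $12.5/\rho+3\le14/\rho$. Apply Lemma 2 to the dataset $(\rho b_i/14)_{i=0}^n$. Write its output as $(s,u)\in\mathbb R\times\mathbb R^m$, and set $z':=z+\rho ru/2$.

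Assume (4). Let $\bar z$ be the projection of $z$ onto $K$, and put $\xi:=\bar z-z$. If $\|\xi\|\le r/2$, then $\operatorname{dist}(z',K)\le3r/4$ and we are done. Suppose therefore that $r/2<\|\xi\|\le r$. We claim that the max-margin direction of the $b_i$ is that of $(D,\xi)$.

The optimality conditions for the projection give $\xi=\sum_i\nu_id_i$, where $\nu_i\ge0$, and $\nu_i=0$ unless $\phi_i(\bar z)=0$. Hence

$$\sigma\|z^\circ-z\|\sum_i\nu_i\le\sum_i\nu_i\phi_i(z^\circ)=\langle\xi,z^\circ-\bar z\rangle=\langle\xi,z^\circ-z\rangle-\|\xi\|^2\le\|\xi\|\,\|z^\circ-z\|.$$

Since $z^\circ\in K$ and $z\notin K$, we can divide by $\|z^\circ-z\|$ and get $\sum_i\nu_i\le\|\xi\|/\sigma$.

Next, $\phi_i(z)=\phi_i(\bar z)-\langle d_i,\xi\rangle\ge-\langle d_i,\xi\rangle$, with equality when $\nu_i>0$. The right side lies in $[-3r,3r]$, so clipping preserves both facts:

$$\psi_i\ge-\langle d_i,\xi\rangle,\quad\text{with equality when }\nu_i>0.\tag{5}$$

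Put $\tau:=\beta D/(D^2+\|\xi\|^2)$. Then $\tau\le\sigma r/(2\|\xi\|^2)\le\sigma/\|\xi\|$, so $\tau\sum_i\nu_i\le1$. The following point is therefore in the convex hull of the $b_i$, and (5) evaluates it:

$$q:=b_0+\tau\sum_i\nu_i(b_i-b_0)=\bigl(\beta-\tau\|\xi\|^2/D,\ \tau\xi\bigr)=\tau(D,\xi).$$

By (5) again, $\langle b_i,q\rangle\ge\tau\beta D=\|q\|^2$ for all $0\le i\le n$. Lemma 1 now proves the claim. It also gives the margin of the $b_i$, namely

$$\|q\|=\frac{\sigma r/2}{\sqrt{D^2+\|\xi\|^2}}\ge\frac\sigma3.$$

The rescaled dataset has margin at least $\rho\sigma/42\ge5g\delta$. Lemma 2 thus yields $sD+\langle u,\xi\rangle\ge\rho\|\xi\|$, and so $\langle u,\xi\rangle\ge\rho(\|\xi\|-r/4)$. Consequently

$$\|z'-\bar z\|^2\le\|\xi\|^2-\rho^2r(\|\xi\|-r/4)+\rho^2r^2/4.$$

The right side increases with $\|\xi\|$ on $[r/2,r]$. At $\|\xi\|=r$ it equals $(1-\rho^2/2)r^2$, which is at most $(1-\rho^2/4)^2r^2$. ∎

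**Lemma 4 (An ascent step).** Let $\mu\le R\le1$ and $G(v)\ge0$. With $J:=\lceil4\rho^{-2}\ln(48/R)\rceil$ calls one can compute a point $v'$ such that

$$R^2/4\le G^{opt}-G(v)\le R^2/2\quad\Longrightarrow\quad G(v')\ge G(v)+\rho^2R^2/2048.$$

*Proof.* Since $\|v\|^2/2\le\gamma(v)\le\|v\|$, we have $\|v\|\le2$. The affine functions

$$\phi_i(z):=\langle a_i,v\rangle-\gamma(v)+\langle a_i-v,z\rangle-R^2/8$$

therefore have gradients of norm at most $3$. The function $\Phi:=\min_i\phi_i+R^2/8$ is concave and vanishes at $0$. It satisfies

$$G(v+z)-G(v)=\Phi(z)-\tfrac12\|z\|^2.\tag{6}$$

Start from $z_0:=0$, and obtain $z_{j+1}$ from $z_j$ by Lemma 3, with

$$r_j:=(1-\rho^2/4)^jR,\qquad\sigma:=\rho R/24.$$

This $\sigma$ is admissible because $\mu\le R\le1$. Summing the step lengths gives $\|z_j\|\le2R/\rho$ for every $j$. We return $v':=v+\lambda z_J$, where $\lambda:=\rho^2/64$.

Suppose that $R^2/4\le G^{opt}-G(v)\le R^2/2$, and let $z^\circ:=p-v$. By (3), $\|z^\circ\|\le R$, and so $\|z^\circ-z_j\|\le3R/\rho$. By (6),

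$$\min_i\phi_i(z^\circ)\ge R^2/8\ge\sigma\|z^\circ-z_j\|\qquad\text{for every }j.$$

In particular $z^\circ\in K$ and $\operatorname{dist}(z_0,K)\le R$. By induction, Lemma 3 gives $\operatorname{dist}(z_J,K)\le r_J\le R^2/48$.

The function $\Phi$ is $3$-Lipschitz and is at least $R^2/8$ on $K$, so $\Phi(z_J)\ge R^2/16$. Concavity and (6) now give

$$G(v')-G(v)\ge\frac{\lambda R^2}{16}-\frac{2\lambda^2R^2}{\rho^2}=\frac{\rho^2R^2}{2048}.\qquad∎$$

*Proof of Theorem 1.* Start with $v=0$ and $R=1$. While $R\ge\mu$, compute $v'$ by Lemma 4. If $G(v')\ge G(v)+\rho^2R^2/2048$, replace $v$ by $v'$. Otherwise replace $R$ by $R/\sqrt2$.

The conditions $G(v)\ge0$ and $G^{opt}-G(v)\le R^2/2$ hold at the start, and accepted steps preserve them. If a step is rejected, Lemma 4 shows that $G^{opt}-G(v)<R^2/4$, so they also hold for the new $R$.

At most $1024/\rho^2$ steps are accepted for each value of $R$, and there are $O(\log(2/\mu))$ such values. This gives the stated number of calls.

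At termination, $2G(v)>(\gamma^{opt})^2-\mu^2\ge0$. Thus $v\ne0$, and $w:=v/\|v\|$ has positive margin. Moreover,

$$2G(v)=2\|v\|\gamma(w)-\|v\|^2\le\gamma(w)^2.$$

Hence $(\gamma^{opt})^2-\gamma(w)^2\le\mu^2$. Dividing by $\gamma^{opt}+\gamma(w)$ finishes the proof. ∎

### 3.2 Proof of Theorem 2

We first encode the answer to a feasibility problem in an affine slice of the spectral unit ball. We then show that every nonempty rational slice is the set of max-margin classifiers of some dataset.

**Lemma 5 (A slice which records the answer).** From an instance of semidefinite feasibility one can compute, in polynomial time, rational equations for an affine space $\mathcal L$ of square matrices with the following property. Exactly one $M\in\mathcal L$ has $\|M\|\le1$. Its entry $M_{11}$ is $1$ if the instance is feasible, and $-1$ otherwise.

*Proof.* **Step 1: making solutions small.** Apply Proposition 1 to $\{V:\mathcal A(VV^\top)=b\}$. It gives a polynomially bounded $L_0$ such that the instance, if feasible, has a solution of trace at most $2^{2^{L_0}}$. Consider the system

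$$Y'\succeq0,\qquad\mathcal A(Y')=\tau_{L_0}b,\qquad\tau_0=\tfrac12,\qquad\begin{pmatrix}1&\tau_{j-1}\\\tau_{j-1}&\tau_j\end{pmatrix}\succeq0\quad(1\le j\le L_0).$$

It forces $\tau_{L_0}>0$, so any solution gives a solution $Y'/\tau_{L_0}$ of the original instance. Conversely, if the original instance is feasible, then $\tau_j=2^{-2^j}$ gives a solution whose blocks have total trace at most $1+2L_0$.

Collect the blocks into one block-diagonal unknown, and divide the right-hand sides of the resulting linear equations by $2+4L_0$. We may thus assume that the instance, if feasible, has a solution with $\|Y\|_F\le1/2$. After multiplying all equations by a small rational, we may also assume that $\|b\|\le1$ and that $\|\mathcal A(Y)\|\le\|Y\|_F$ for all $Y$.

**Step 2: a gap.** If the instance is infeasible, then by compactness the set

$$\{(V,s):\ \|VV^\top\|_F^2\le1,\ \ s\,\|\mathcal A(VV^\top)-b\|^2=1\}$$

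is nonempty and bounded. Proposition 1 gives a polynomially bounded $L\ge1$, depending only on the input length, such that in this case

$$\|\mathcal A(Y)-b\|^2>\varepsilon:=2^{-2^L}\qquad\text{whenever }Y\succeq0\text{ and }\|Y\|_F\le1.$$

Define

$$\Psi(Y):=\|\mathcal A(Y)-b\|^2+\|Y\|_F^{2^{L+1}}.$$

This function is strictly convex and coercive, so it has a unique minimizer $Y^\star$ over $Y\succeq0$. If the instance is feasible, then $\Psi(Y^\star)\le\varepsilon^2<\varepsilon$. If it is infeasible, then $\Psi(Y^\star)>\varepsilon$. In both cases $\Psi(Y^\star)\le\Psi(0)\le1$.

**Step 3: a multiplier which detects the gap.** Put $v_0:=1/2$. In the variables $Y,q,h,u_0,\dots,u_L,v_1,\dots,v_L$, minimize $h+q+u_L+v_L$ subject to

$$\begin{gathered}Y\succeq0,\qquad q\ge\|\mathcal A(Y)-b\|^2,\qquad u_0\ge\|Y\|_F^2,\\ u_j\ge u_{j-1}^2,\quad v_j\ge v_{j-1}^2\quad(1\le j\le L),\\ h\ge q+u_L,\qquad h\ge v_L.\end{gathered}\tag{7}$$

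The objective is at least $\max\{\Psi(Y),\varepsilon\}+\Psi(Y)+\varepsilon$. Equality holds exactly when every quadratic constraint is tight and $h=\max\{\Psi(Y),\varepsilon\}$. So (7) has a unique minimizer. It has $Y=Y^\star$, and all its scalar variables lie in $[0,1]$.

Write each quadratic constraint $\omega\ge\|\zeta\|^2$ as

$$\begin{pmatrix}I&\zeta\\\zeta^\top&\omega\end{pmatrix}\succeq0.$$

Then (7) becomes a strictly feasible program of polynomial size, of the form in Proposition 2. The system (2) therefore has a solution, and its $z$-part is unique.

We check that $\Lambda$ is unique too. At the minimizer, the block of a quadratic constraint has a one-dimensional kernel, spanned by $(\zeta,-1)$. Since $\langle\Lambda,S(z)\rangle=0$, the corresponding block of $\Lambda$ is a nonnegative multiple of $(\zeta,-1)(\zeta,-1)^\top$. Denote these multiples by $\lambda_q$, $\lambda_j$ and $\lambda'_j$ for the constraints on $q$, $u_j$ and $v_j$ respectively. Let $\Lambda_Y$ be the block for $Y\succeq0$, and let $\alpha,\alpha'$ be the multipliers of the last two constraints of (7).

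The equations $\langle\Lambda,S_j\rangle=c_j$ read

$$\begin{gathered}\alpha+\alpha'=1,\qquad\lambda_q=\lambda_L=1+\alpha,\qquad\lambda'_L=1+\alpha',\\ \lambda_j=2u_j\lambda_{j+1}\ \ (0\le j<L),\qquad\lambda'_j=2v_j\lambda'_{j+1}\ \ (1\le j<L),\\ \Lambda_Y=2\lambda_q\mathcal A^*(\mathcal A(Y)-b)+2\lambda_0Y.\end{gathered}$$

By Step 2, exactly one of the last two constraints of (7) is tight. Hence $(\alpha,\alpha')=(0,1)$ if the instance is feasible, and $(\alpha,\alpha')=(1,0)$ otherwise. The displayed equations then determine $\Lambda$.

They also show that all scalar multipliers are at most $2^{L+1}$, and that $\|\Lambda\|\le B:=2^{L+3}$. At the minimizer we have $\|S(z)\|\le2$ as well.

**Step 4: the slice.** Let $\mathcal L$ consist of the matrices

$$M=\operatorname{diag}\bigl(\alpha'-\alpha,\ \ I-S(z)/B,\ \ I-\Lambda/B\bigr),$$

where $(z,\Lambda)$ ranges over all solutions of the linear equations in (2). Gaussian elimination gives equations for $\mathcal L$ in polynomial time.

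If $\|M\|\le1$, then $S(z)\succeq0$ and $\Lambda\succeq0$, so $(z,\Lambda)$ is the unique solution of (2). By the bounds in Step 3, this solution does give $\|M\|\le1$. ∎

A multiclass example constrains only differences of two rows of $W$, and it does so against every competing class at once. The next lemma shows that such constraints are nevertheless enough.

**Lemma 6 (Every slice is a max-margin set).** Let $\mathcal L$ be a rational affine space of $N\times N$ matrices which meets the spectral unit ball. In polynomial time one can construct a multiclass dataset in the unit ball, with $\Gamma^{opt}=\Gamma_0:=1/(6\sqrt2)$, whose centered maximizers are in affine bijection with $\{M\in\mathcal L:\|M\|\le1\}$.

*Proof.* Let $\mathcal C:=\{0,*\}\cup(\{1,2\}\times[N])$. For each $c\in\mathcal C$ there are two classes, $(c,+)$ and $(c,-)$. A feature vector has a first part in $\mathbb R^{\mathcal C}$ and a second part in $\mathbb R^{N^2}\times\mathbb R^N\times\mathbb R^N$.

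The rows of any classifier can be written uniquely as

$$W_{c,\pm}=\tfrac1{\sqrt2}\,(F_c\pm E_c,\ \ T_c\pm H_c),$$

where $E_c,F_c,H_c,T_c$ are the rows of matrices $E,F,H,T$. This is an orthogonal change of rows, so

$$\|W\|=\left\|\begin{pmatrix}E&H\\F&T\end{pmatrix}\right\|.$$

Throughout the proof we assume that $\|W\|\le1$.

**Step 1: fixing the margin.** For each $c$, include the two examples $\frac16(\pm e_c,0)$ with labels $(c,\pm)$. Against a fixed class $(c',+)$ with $c'\ne c$, their margins average to $\Gamma_0E_{cc}$. Hence $\Gamma(W)\le\Gamma_0$, and equality requires $E_{cc}=1$ for all $c$.

In a matrix of norm at most $1$, an entry equal to $1$ is the only nonzero entry of its row and of its column. Equality therefore requires

$$E=I,\qquad F=0,\qquad H=0.\tag{8}$$

Conversely, under (8) these examples have margin $\Gamma_0$, and the condition $\|W\|\le1$ is equivalent to $\|T\|\le1$.

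**Step 2: constraining a difference of two rows.** Assume (8). Take $c\ne c'$, a rational vector $\xi$ with $\|\xi\|\le1$, and a rational $\theta\in[-1,1]$. Consider the example

$$\tfrac16\bigl((4-\theta)e_c+3e_{c'},\ \xi\bigr)\quad\text{with label }(c,+).$$

Its norm is at most $\sqrt{35}/6<1$. In units of $\Gamma_0$, the class $(c,+)$ has score $4-\theta+\langle T_c,\xi\rangle\ge2$, and the class $(c',+)$ has score $3+\langle T_{c'},\xi\rangle$. Every other class has score at most $1$. So this example has margin at least $\Gamma_0$ if and only if

$$\langle T_c-T_{c'},\xi\rangle\ge\theta.$$

After rescaling, two such examples impose any given rational affine equation on $T_c-T_{c'}$.

**Step 3: encoding $\mathcal L$.** Let $T'$ be obtained by subtracting $T_0$ from every row of $T$. Taking $c'=0$ in Step 2, we can impose affine equations on any single row of $T'$. We use them to force

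$$T'=\begin{pmatrix}0&0&0\\\operatorname{vec}(Z)^\top&0&0\\0&M_1&0\\0&0&M_2\end{pmatrix},\qquad NZ\in\mathcal L.$$

Here the rows are ordered as $0$, $*$, $(1,i)$, $(2,i)$, and $Z,M_1,M_2$ are $N\times N$ matrices.

The difference $T_{(a,i)}-T_*$ has both $(M_a)_{ij}$ and $-Z_{ij}$ among its coordinates. We can therefore also impose $M_1=M_2=NZ$. Call this matrix $M$. The dataset is now complete.

If $\Gamma(W)\ge\Gamma_0$, then (8) and all these equations hold, so $M\in\mathcal L$. The rows $(T_{(1,i)}-T_{(2,i)})/\sqrt2$ form the matrix $(0,M,-M)/\sqrt2$, which has norm $\|M\|$. That matrix is obtained by multiplying $T$ on the left by a matrix with orthonormal rows. Hence $\|M\|\le\|T\|\le1$.

Conversely, take $M\in\mathcal L$ with $\|M\|\le1$. Then $\|Z\|_F=\|M\|_F/N\le1$, so $\|T'\|\le1$. Exactly one centered matrix $T$ has the same row differences as $T'$, and it satisfies $\|T\|\le\|T'\|$. Together with (8), it defines a centered classifier of norm $1$ and margin $\Gamma_0$. Under (8), $W$ is centered exactly when $T$ is, so the correspondence is a bijection. ∎

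*Proof of Theorem 2.* Given an instance of (a), apply Lemma 5 and then Lemma 6. The resulting dataset has $\Gamma^{opt}=\Gamma_0>1/9$ and a unique centered maximizer. Let $c$ and $j$ be the row and column of $T$ which hold $(M_1)_{11}$. Then $T_{cj}-T_{0j}=M_{11}=\pm1$, and the sign gives the answer.

*Reduction of (a) to (b).* Put

$$\kappa:=(e_{c,+}+e_{c,-}-e_{0,+}-e_{0,-})/\sqrt2.$$

Then $\|\kappa\|=\sqrt2$ and $\kappa^\top W^{opt}(0,e_j)=M_{11}$. Replacing $W^{opt}$ by a matrix within distance $1/2$ changes this number by at most $1/\sqrt2$, so its sign is preserved.

*Reduction of (a) to (c).* Take $x:=\frac16(3e_c+3e_0,\ e_j)$. In units of $\Gamma_0$, the classes $(c,+)$ and $(0,+)$ have scores $3+T_{cj}$ and $3+T_{0j}$. These are both at least $2$ and differ by $M_{11}$. All other scores are at most $1$. Thus $x$ is classified with margin $\Gamma_0$, and its class is $(c,+)$ exactly when the instance is feasible.

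*Reduction of (b) and (c) to (a).* The max-margin problem is to maximize $s$ over centered $W$, subject to

$$\begin{pmatrix}I&W\\W^\top&I\end{pmatrix}\succeq0,\qquad(e_{y_i}-e_c)^\top Wx_i\ge s\quad(i\in[n],\ c\ne y_i).$$

It is strictly feasible at $W=0$, $s=-1$. Its system (2) is therefore a feasible rational semidefinite system, and all its solutions have $W=W^{opt}$.

By adding one linear inequality and testing feasibility, we can compare any entry of $W^{opt}$ with any rational number. Bisection then approximates $W^{opt}$ to within $1/100$ in spectral norm, using polynomially many tests. This solves (b). It also solves (c), because score differences on the unit ball change by at most $\sqrt2/100<1/9$. ∎

## 4 Concluding remarks

For the euclidean norm, analyzing the bias through the margin loses at most logarithmic factors in worst-case complexity. Specialized analyses can still improve on (1) for a particular algorithm or a particular dataset. For the spectral norm, constant bias is as hard as exact semidefinite feasibility, although the margin is easy to approximate.

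We have not optimized the dependence on $\rho$ in Theorem 1. The datasets in Theorem 2 rely on exact ties, and we do not know whether some hardness survives a small random perturbation of the features.

## A Omitted technical proofs

*Proof of Lemma 1.* Since $q$ is a convex combination of the $a_i$, every unit vector $w$ satisfies $\gamma(w)\le\langle q,w\rangle\le\|q\|$. The second inequality is strict unless $w=q/\|q\|$. By hypothesis, $\gamma(q/\|q\|)\ge\|q\|$. Hence $\gamma^{opt}=\|q\|$ and $w^{opt}=q/\|q\|$.

Conversely, if the dataset is separable, its convex hull does not contain $0$. The point $q$ of least norm in the hull satisfies $\langle a_i-q,q\rangle\ge0$ for all $i$. By the first part, $q=p$. ∎

*Proof of Corollary 1.* In part 1, the "if" direction follows from (1).

For the other direction, the algorithm at cost $t$ has bias at most some $\delta=\widetilde O(t^{-\alpha})$, and we may take $\delta\ge t^{-\alpha}$. If $\delta\le1/20160$, then $\rho=1/2$ and $\mu\le g$. Theorem 1 then gives deficit $O(g\delta^2)$ at cost $\widetilde O(t)$. For larger $\delta$ the bound $O(\delta^2)$ is trivial, because the deficit never exceeds $2$. Rescaling $t$ by the logarithmic overhead proves the claim.

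For part 2, run the procedure of Theorem 1 repeatedly, halving the free parameter each time, until its output satisfies all the inequalities. This happens at the latest when $\mu\le\gamma^{opt}$. In both cases $\rho$ is a constant, so there are $O(\log(2/\gamma^{opt}))$ runs. Each run uses $nm\operatorname{polylog}(nm/\gamma^{opt})$ operations. ∎
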